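\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bbm,fullpage,framed,xcolor}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\definecolor{shadecolor}{gray}{0.9}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Hil}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\scM}{\mathscr{M}}
\newcommand{\scN}{\mathscr{N}}
\newcommand{\scC}{\mathscr{C}}
\newcommand{\B}[1]{\mathcal{L}(#1)}
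\newcommand{\iden}{\mathbbm{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cb}{\mathrm{cb}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Error exponents for faithful idempotent quantum channels with nested images or a common full-rank invariant state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adaptive discrimination of two idempotent channels on a finite-dimensional system, each having a full-rank invariant state. Singh and Bergh found the Chernoff and Hoeffding exponents assuming both that the images of the adjoints are nested and that the channels share a full-rank invariant state. We show that either assumption alone suffices for a single-letter formula (for the Hoeffding exponent, at all rates except one threshold). With nested images, the formula is in closed form and independent identical inputs are optimal. With only a common invariant state, the adaptive Chernoff exponent can exceed the parallel one by an arbitrarily large factor, even for qubits. For two pinchings, it is the logarithm of the maximal degree of their overlap graph. Without either assumption, we prove that the formula is still an upper bound, and we determine the amortized Petz R\'enyi divergences of order below one and the exponents when one of the two errors is required to be zero.
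\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that a device implements one of two known quantum channels and may be used $n$ times. How fast can the probability of misidentifying it decay? If only one kind of error has to decay exponentially, the answer is by now well understood. The strong converse has been proved for all finite-dimensional channel pairs \cite{GJL,WY,SS,ZW}, and there are recent results on computing the Stein exponent \cite{XF}. Much less is known about the Chernoff and Hoeffding exponents, for which both errors decay. They have been determined for classical channels \cite{Hay} and for classical-quantum channels \cite{SHW}, where adaptivity does not help. In general it does help \cite{SHW}. The possible regimes of decay of the symmetric error have been classified \cite{DFY,YZ,Ven}, but the classification does not give the value of a finite exponent.

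Singh and Bergh \cite{SB} studied channels $\cP,\cQ$ that are \emph{idempotent} ($\cP\circ\cP=\cP$) and \emph{faithful} ($\cP(\iden)$ has full rank). Their main theorem gives all error exponents under two simultaneous hypotheses:
\begin{itemize}
\item[(N)] $\im(\cQ^*)\subseteq\im(\cP^*)$;
\item[(I)] $\cP(\tau)=\cQ(\tau)=\tau$ for some full-rank state $\tau$.
\end{itemize}
Together these force the min- and max-divergences of the channels to coincide, so that the general upper and lower bounds meet \cite[Theorem 3.6]{SB}. Under (N) alone they obtain the Stein and strong converse exponents, and when (N) fails the Stein exponent is infinite. The Chernoff and Hoeffding exponents are not determined there for nested pairs without (I), or for pairs that are not nested in either direction.

\subsection*{Summary of main results}

To every pair of faithful idempotent channels we attach a continuous function $\kappa$ on $[0,1]$. Its value $\kappa(s)$ is the logarithm of an induced Schatten norm of an explicit completely positive map (Definition~\ref{def:kappa}). Our main result is that $\kappa$ gives the exponents as soon as \emph{one} of the two hypotheses holds.

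\begin{shaded}
\begin{theorem*}
Let $\cP,\cQ$ be faithful idempotent channels that satisfy \textup{(N)} or \textup{(I)}. Then the adaptive Chernoff exponent, and the adaptive Hoeffding exponent at any positive rate $r\neq\kappa(1)$, are respectively
\[
\max_{0\le s\le1}\kappa(s)\qquad\text{and}\qquad\sup_{0\le s<1}\frac{\kappa(s)-sr}{1-s}
\]
(Corollary~\ref{cor:exponents}). Moreover:
\begin{enumerate}
\item Under \textup{(N)}, $\kappa$ has the closed form \eqref{eq:closed}, the stabilized Petz divergences of order $\alpha\in[0,1)$ are additive, and parallel strategies attain the same exponents (Theorem~\ref{thm:nested}).
\item Under \textup{(I)}, the Chernoff exponent is $\max\{\kappa(0),\kappa(1)\}$ (Theorem~\ref{thm:common}). It can exceed the parallel exponent by an arbitrarily large factor (Theorem~\ref{thm:gap}).
\end{enumerate}
\end{theorem*}
\end{shaded}

When both hypotheses hold, $\kappa$ is linear and we recover the exponents of \cite{SB}. Part of the argument needs neither hypothesis.

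\begin{shaded}
\begin{theorem*}
Let $\cP,\cQ$ be any faithful idempotent channels on the same system.
\begin{enumerate}
\item Their amortized Petz divergence of order $\alpha\in[0,1)$ equals $\kappa(1-\alpha)/(1-\alpha)$ (Theorem~\ref{thm:chain}).
\item The two expressions above are upper bounds on the adaptive exponents (Theorem~\ref{thm:converse} and Corollary~\ref{cor:exponents}).
\item The best adaptive type-II exponent at zero type-I error is $\kappa(1)$. With the errors interchanged it is $\kappa(0)$ (Theorem~\ref{thm:zero}).
\end{enumerate}
\end{theorem*}
\end{shaded}

We do not claim that the upper bounds are attained for every pair violating both (N) and (I). We also do not determine the parallel exponents under (I) alone.

The proofs build on several earlier ideas. The interpolation step in Lemma~\ref{lem:Y} is a finite-dimensional form of Pisier's interpolation theorem for row and column norms \cite{Pis}, and its endpoints are inequalities of Pimsner--Popa type \cite{PP}. Undoing a channel use by means of an expansion of the identity appears in the converse of Yu and Zhou \cite{YZ}. The use of the largest overlap between two supports as a resource is due to Duan, Feng and Ying \cite{DFY}, and is developed further in \cite{Ven}. Induced Schatten norms of other auxiliary maps occur in \cite[Theorem 3.10]{SB}, for sandwiched divergences of order above one.

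\subsection*{Outline}
\begin{itemize}
\item Section~\ref{sec:prelim} fixes notation and recalls the facts on state discrimination that we use.
\item Section~\ref{sec:main} defines $\kappa$, proves the chain rule and the converse, and then treats achievability under each hypothesis.
\item Section~\ref{sec:app} applies the results to pinchings and to GNS-symmetric channels.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Hilbert spaces are finite-dimensional and logarithms are natural. We write $\B{A,B}$ for the operators from $A$ to $B$, $\B{A}=\B{A,A}$, $\cD(A)$ for the states on $A$, and $\norm{\cdot}_p$ for the Schatten norms. Identity operators and identity channels on a reference system $R$ are usually omitted. For subspaces $\cU,\cV$ with orthogonal projections $\Pi_\cU,\Pi_\cV$, we put
\[
\ov(\cU,\cV):=\norm{\Pi_\cU\Pi_\cV}_\infty .
\]
This quantity is multiplicative under tensor products, and it is less than one exactly when $\cU\cap\cV=\{0\}$.

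\subsection{Divergences}

For $\rho,\sigma\ge0$ and $s\in[0,1]$, let
\[
F_s(\rho\|\sigma):=\Tr[\rho^{1-s}\sigma^s],
\]
where a zeroth power is the support projection. This is continuous in $s$, and it does not decrease when the same channel is applied to both arguments \cite{Petz}. The Petz divergence of order $\alpha=1-s\in[0,1)$ is $D_\alpha=-\frac1s\log F_s$. In particular $D_0=D_{\min}$, and $D_\alpha$ increases to the Umegaki relative entropy $D$ as $\alpha\uparrow1$. The stabilized divergence and the amortized divergence \cite{WBHK} of two channels are
\begin{align*}
D^{\cb}_\alpha(\cP\|\cQ)&:=\sup_{\nu}D_\alpha(\cP(\nu)\|\cQ(\nu)),\\
D^{\mathrm{am}}_\alpha(\cP\|\cQ)&:=\sup_{\rho,\sigma:\ \rho\sigma\ne0}\big[D_\alpha(\cP(\rho)\|\cQ(\sigma))-D_\alpha(\rho\|\sigma)\big].
\end{align*}
The suprema range over states of the input together with an arbitrary reference.

\subsection{Quantum Hypothesis Testing}

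For states $\rho,\sigma$ and $\lambda>0$, put
\[
\mathrm{err}_\lambda(\rho,\sigma):=\min_{0\le M\le\iden}\big\{\Tr[(\iden-M)\rho]+\lambda\Tr[M\sigma]\big\}.
\]
Audenaert et al.\ \cite{Aud} proved that
\begin{equation}\label{eq:aud}
\mathrm{err}_\lambda(\rho,\sigma)\le\lambda^sF_s(\rho\|\sigma)\qquad(0\le s\le1).
\end{equation}
Now let $\rho=\sum_ip_i\ket{e_i}\bra{e_i}$ and $\sigma=\sum_jq_j\ket{f_j}\bra{f_j}$ have full rank. Let $\mu_{\rho,\sigma}$ be the measure on $\mathbb R$ that places mass $p_i|\langle e_i|f_j\rangle|^2$ at $x_{ij}:=\log(q_j/p_i)$, for all $i,j$. It is unchanged if both states are conjugated by the same unitary, and $\int d\mu_{\rho,\sigma}=\int e^x\,d\mu_{\rho,\sigma}=1$. The bound of Nussbaum and Szko\l a \cite{NS} reads
\begin{equation}\label{eq:ns}
\mathrm{err}_\lambda(\rho,\sigma)\ge\frac12\int\min\{1,\lambda e^x\}\,d\mu_{\rho,\sigma}(x).
\end{equation}

\subsection{Quantum Channel Discrimination}

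An \emph{adaptive} strategy ($A$) uses the unknown channel $n$ times, applies arbitrary channels to the output and a quantum memory between uses, and ends with a binary measurement. A \emph{parallel} strategy ($P$) prepares one joint input for all $n$ uses; it is a special case of an adaptive one. Let $\alpha_n$ be the probability of answering $\cQ$ when the channel is $\cP$, and $\beta_n$ the probability of the opposite mistake. For $t\in\mathbb R$, define
\[
p^{A/P}(n,t):=\inf\{\alpha_n+e^{nt}\beta_n\},
\]
with the infimum over the indicated class. The \emph{Chernoff exponent} and the \emph{Hoeffding exponent} at rate $r>0$ are the limits, if they exist, of
\[
-\frac1n\log p^{A/P}(n,0)\qquad\text{and}\qquad-\frac1n\log\inf\{\alpha_n:\beta_n\le e^{-nr}\}.
\]
An upper bound on an exponent always refers to the limit superior.

\section{Main results}\label{sec:main}

Throughout this section, $\cP,\cQ:\B{\Hil}\to\B{\Hil}$ are faithful idempotent channels. By the standard structure theorem (see \cite[Section 3]{SB}), there are decompositions
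\[
\Hil=\bigoplus_kD_k\otimes C_k=\bigoplus_lA_l\otimes E_l,
\]
with inclusion isometries $V_k$ and $W_l$, and full-rank states $\delta_k\in\cD(C_k)$, $\omega_l\in\cD(E_l)$, such that
\[
\cP(\rho)=\sum_kV_k(\rho_k\otimes\delta_k)V_k^\dagger,\qquad
\cQ(\sigma)=\sum_lW_l(\sigma_l\otimes\omega_l)W_l^\dagger .
\]
Here $\rho_k:=\Tr_{C_k}[V_k^\dagger\rho V_k]$ and $\sigma_l:=\Tr_{E_l}[W_l^\dagger\sigma W_l]$. No relation between the two decompositions is assumed.

Put $C=\oplus_kC_k$, $E=\oplus_lE_l$, $\delta=\oplus_k\delta_k$ and $\omega=\oplus_l\omega_l$. For block-diagonal operators $x=\oplus_kx_k$ on $C$ and $y=\oplus_ly_l$ on $E$, write
\[
\hat x:=\sum_kV_k(\iden\otimes x_k)V_k^\dagger,\qquad\hat y:=\sum_lW_l(\iden\otimes y_l)W_l^\dagger .
\]
The algebras $\scM=\{\hat x\}$ and $\scN=\{\hat y\}$ are the commutants of $\im(\cP^*)$ and $\im(\cQ^*)$. The operators $\hat x$ with $x=\delta^{1/2}\ket i\bra j$, where $\ket i\bra j$ runs over the matrix units of all the $\B{C_k}$, are Kraus operators of $\cP$. They span $\scM$. The same holds for $\cQ$, $\omega$ and $\scN$.

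The relative position of the decompositions is described by the operators
$V_k^\dagger W_l\in\B{A_l,D_k}\otimes\B{E_l,C_k}$. Only their slices will matter.

\begin{definition}\label{def:kappa}
Let
\[
\cS_{k,l}:=\big\{(f\otimes\id)(V_k^\dagger W_l):f\text{ a linear functional on }\B{A_l,D_k}\big\}\subseteq\B{E_l,C_k},
\]
and let $\cS:=\oplus_{k,l}\cS_{k,l}\subseteq\B{E,C}$. For $s\in[0,1]$, equip $\B{E,C}$ with the inner product
\[
\langle X,Y\rangle_s:=\Tr[X^\dagger\delta^{1-s}Y\omega^s].
\]
Let $\{\Xi_m\}$ be a union of orthonormal bases of the spaces $\cS_{k,l}$. With $p=1/(1-s)\in[1,\infty]$, set
\begin{equation}\label{eq:kappa}
\cT_s(X):=\sum_m\Xi_mX\Xi_m^\dagger,\qquad
\kappa(s):=\log\max_{X\in\cD(E)}\frac{\norm{\cT_s(X)}_p}{\norm X_p}.
\end{equation}
Finally, for $t\in\mathbb R$, let
\[
\varphi(t):=\max_{0\le s\le1}\{\kappa(s)-st\}.
\]
\end{definition}

The map $\cT_s$ does not depend on the choice of bases, and it is continuous in $s$ by the Gram--Schmidt procedure. Hence $\kappa$ is continuous. H\"older duality gives
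\begin{equation}\label{eq:kappa-ab}
e^{\kappa(s)}=\max_{a\in\cD(C),\,b\in\cD(E)}\Tr[a^s\cT_s(b^{1-s})],
\end{equation}
and in particular
\begin{equation}\label{eq:ends}
e^{\kappa(0)}=\norm{\cT_0^*(\iden)}_\infty,\qquad e^{\kappa(1)}=\norm{\cT_1(\iden)}_\infty .
\end{equation}
Both $\cT_s$ and $\cT_s^*$ have block-diagonal outputs, so the maximum in \eqref{eq:kappa-ab} is attained at block-diagonal states.

We will use two further observations. Interchanging $\cP$ and $\cQ$ replaces $\cT_s$ by $\cT_{1-s}^*$, and so replaces $\kappa(s)$ by $\kappa(1-s)$. Attaching a reference replaces $D_k,A_l$ by $R\otimes D_k,R\otimes A_l$, and leaves $\cS,\delta,\omega$ and $\kappa$ unchanged.

\subsection{A Sharp Chain Rule}

For full-rank states $\rho,\sigma$ and $u\in[0,1]$, let
\[
\norm X_{u,\rho,\sigma}:=\norm{\rho^{(1-u)/2}X\sigma^{u/2}}_2 .
\]
Note that $\norm\iden^2_{u,\rho,\sigma}=F_u(\rho\|\sigma)$. The next lemma compares these norms before and after one channel use.

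\begin{lemma}\label{lem:Y}
There is a constant $K$, depending only on $\cS,\delta,\omega$, with the following property. For every reference $R$ and $s\in[0,1]$, there is a linear map $\cY_s$ on $\B{R\otimes\Hil}$ such that $\cY_s(\iden)=\iden$ and, for all $X$ and all full-rank states $\rho,\sigma$,
\begin{align}
\norm{\cY_s(X)}^2_{s,\rho,\sigma}&\le e^{\kappa(s)}\norm X^2_{s,\cP(\rho),\cQ(\sigma)},\label{eq:Ys}\\
\norm{\cY_s(X)}^2_{u,\rho,\sigma}&\le K\norm X^2_{u,\cP(\rho),\cQ(\sigma)}\qquad(u=0,1).\label{eq:Yu}
\end{align}
\end{lemma}

\begin{proof}
We absorb $R$ into the spaces $D_k$ and $A_l$. Let $\mathcal X$ be the space of all $X$ with $V_k^\dagger XW_l\in\B{A_l,D_k}\otimes\cS_{k,l}$ for every $k,l$. By the definition of $\cS_{k,l}$, it contains $\iden$. We first show that
\begin{equation}\label{eq:reverse}
\norm X^2_{s,\rho,\sigma}\le e^{\kappa(s)}\norm X^2_{s,\cP(\rho),\cQ(\sigma)}\qquad(X\in\mathcal X,\ 0\le s\le1).
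\end{equation}
Expand
\begin{equation}\label{eq:expand}
X=\sum_mV_k(Z_m\otimes\Xi_m)W_l^\dagger ,
\end{equation}
where $(k,l)$ denotes the block containing $\Xi_m$. Orthonormality gives
\[
N:=\norm X^2_{s,\cP(\rho),\cQ(\sigma)}=\sum_m\norm{\rho_k^{(1-s)/2}Z_m\sigma_l^{s/2}}_2^2 .
\]
The operator $X$ is the product of the row with entries $V_k(\iden\otimes\Xi_m)$ and the column with entries $(Z_m\otimes\iden)W_l^\dagger$. Therefore
\[
X^\dagger X\le\Big\|\sum_m\Xi_m\Xi_m^\dagger\Big\|_\infty\sum_mW_l(Z_m^\dagger Z_m\otimes\iden)W_l^\dagger .
\]
Together with the same argument for $X^\dagger$, this yields
\begin{equation}\label{eq:CS}
\begin{split}
\norm{X\sigma^{1/2}}_2^2&\le\Big\|\sum_m\Xi_m\Xi_m^\dagger\Big\|_\infty\sum_m\norm{Z_m\sigma_l^{1/2}}_2^2,\\
\norm{\rho^{1/2}X}_2^2&\le\Big\|\sum_m\Xi_m^\dagger\Xi_m\Big\|_\infty\sum_m\norm{\rho_k^{1/2}Z_m}_2^2 .
\end{split}
\end{equation}
These two bounds hold for any expansion \eqref{eq:expand} with $\Xi_m\in\B{E_l,C_k}$. By \eqref{eq:ends}, they prove \eqref{eq:reverse} for $s=0,1$.

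Let $0<s<1$ and $c>e^{\kappa(s)}$. Lemma~\ref{lem:schur} provides full-rank block-diagonal states $a,b$ with $\cT_s(b^{1-s})\le c\,a^{1-s}$ and $\cT_s^*(a^s)\le c\,b^s$. Define $X(z)$ by \eqref{eq:expand} with the coefficients
\[
Z_m(z)=\rho_k^{(z-s)/2}Z_m\sigma_l^{(s-z)/2},\qquad\Xi_m(z)=a^{(s-z)/2}\,\Xi_m\,b^{(z-s)/2}.
\]
By the choice of $a$ and $b$,
\[
\sum_m\Xi_m(z)\Xi_m(z)^\dagger\le c\iden\quad(\operatorname{Re}z=1),\qquad
\sum_m\Xi_m(z)^\dagger\Xi_m(z)\le c\iden\quad(\operatorname{Re}z=0).
\]
Also, $\rho_k^{(1-z)/2}Z_m(z)\sigma_l^{z/2}$ does not depend on $z$. So \eqref{eq:CS} gives
\[
\norm{\rho^{(1-z)/2}X(z)\sigma^{z/2}}_2^2\le cN
\]
on both lines. The function inside the norm is entire, and bounded on the strip between the lines. By the three-lines theorem the same bound holds at $z=s$. Letting $c\downarrow e^{\kappa(s)}$ proves \eqref{eq:reverse}.

Now let $\pi_s$ be the $\langle\cdot,\cdot\rangle_s$-orthogonal projection of $\B{E,C}$ onto $\cS$. It maps $\B{E_l,C_k}$ onto $\cS_{k,l}$. Define
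\[
\cY_s(X):=\sum_{k,l}V_k\,(\id\otimes\pi_s)(V_k^\dagger XW_l)\,W_l^\dagger .
\]
This is a projection onto $\mathcal X$, so it fixes $\iden$.

The norm $\norm\cdot_{u,\cP(\rho),\cQ(\sigma)}$ makes $\B\Hil$ an orthogonal sum of Hilbert tensor products $\B{A_l,D_k}\otimes\B{E_l,C_k}$, in which the second factor carries $\langle\cdot,\cdot\rangle_u$. The operator norm of $\cY_s$ on this space is therefore that of $\pi_s$ with respect to $\langle\cdot,\cdot\rangle_u$. It equals one for $u=s$. It is bounded uniformly in $s$ and $u$, because the inner products $\langle\cdot,\cdot\rangle_u$ are uniformly equivalent. Applying \eqref{eq:reverse} to $\cY_s(X)$, with parameter $s$ or $u$, gives \eqref{eq:Ys} and \eqref{eq:Yu}.
\end{proof}

The second lemma goes in the opposite direction. It constructs good inputs when the memory states under the two hypotheses have almost orthogonal supports.

\begin{lemma}\label{lem:prepare}
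Let $s\in(0,1]$, and let $a\in\cD(C)$ and $b\in\cD(E)$ be block diagonal and of full rank. Put
\[
\theta:=\Tr[a^s\cT_s(b^{1-s})],\qquad\cO(Y):=\theta^{-1}\,\cT_s(Yb^{1/2-s})\,a^{s-1/2},
\]
and regard $\cO$ as a map between the Hilbert--Schmidt spaces $\oplus_l\B{E_l}$ and $\oplus_k\B{C_k}$. There is $c_0>0$ with the following property. Whenever two subspaces of a Hilbert space $\mathcal K$ satisfy $\ov(\cU,\cV)\le c_0$, there is an isometry $J:\mathcal K\to R\otimes\Hil$ such that
\begin{equation}\label{eq:gain}
F_s\big(\cP(J\rho J^\dagger)\big\|\cQ(J\sigma J^\dagger)\big)=\theta^{-1}F_s(\rho\|\sigma)
\end{equation}
for all $\rho\ge0$ supported in $\cU$ and $\sigma\ge0$ supported in $\cV$. Moreover, the subspaces $\cU'=\operatorname{span}(\scM J\cU)$ and $\cV'=\operatorname{span}(\scN J\cV)$ satisfy
\begin{equation}\label{eq:ov}
\ov(\cU',\cV')=\norm{\cO}_{2\to2}\,\ov(\cU,\cV).
\end{equation}
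\end{lemma}

\begin{proof}
Take the full-rank states
\[
\nu_1=\sum_kV_k\Big(\frac{\iden}{\dim D_k}\otimes a_k\Big)V_k^\dagger,\qquad
\nu_2=\sum_lW_l\Big(\frac{\iden}{\dim A_l}\otimes b_l\Big)W_l^\dagger .
\]
They satisfy $\Tr[\nu_1\hat x]=\Tr[ax]$ and $\Tr[\nu_2\hat y]=\Tr[by]$. Write $\Xi_m=(f_m\otimes\id)(V_k^\dagger W_l)$, and define $\Gamma\in\B\Hil$ by
\[
\Tr[\Gamma Z]=\theta^{-1}\sum_m\Tr\big[a^s\,(f_m\otimes\id)(V_k^\dagger ZW_l)\,b^{1-s}\,\Xi_m^\dagger\big].
\]
Since $(f_m\otimes\id)(V_k^\dagger\hat x\hat yW_l)=x\Xi_my$, we have
\begin{equation}\label{eq:Gamma}
\Tr[\Gamma\hat x\hat y]=\theta^{-1}\Tr[a^sx\,\cT_s(yb^{1-s})].
\end{equation}
In particular $\Tr\Gamma=1$. The operator $\Gamma$ need not be positive. Let
\[
c_0:=\min\{\lambda_{\min}(\nu_1),\lambda_{\min}(\nu_2)\}/\norm\Gamma_\infty .
\]

Let $O:\cV\to\cU$ be the restriction of $\Pi_\cU$. Consider the map from $\B\Hil$ to the operators on the external direct sum $\cU\oplus\cV$ given by
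\[
Z\longmapsto\begin{pmatrix}\Tr[\nu_1Z]\,\iden_\cU&\Tr[\Gamma Z]\,O\\ \Tr[\Gamma^\dagger Z]\,O^\dagger&\Tr[\nu_2Z]\,\iden_\cV\end{pmatrix}.
\]
Its Choi matrix has diagonal blocks $\nu_1^{\mathsf T}\otimes\iden$ and $\nu_2^{\mathsf T}\otimes\iden$, and off-diagonal block $\Gamma^{\mathsf T}\otimes O$. It is positive because $\norm O_\infty\le c_0$. By Stinespring's theorem, the map equals $Z\mapsto J_0^\dagger(\iden_R\otimes Z)J_0$ for some $J_0$. Taking $Z=\iden$ gives $\norm{J_0(u\oplus v)}=\norm{u+v}$. Thus $J(u+v):=J_0(u\oplus v)$ is a well-defined isometry on $\cU+\cV$. We extend it to $\mathcal K$, enlarging $R$ if necessary.

The diagonal blocks of the map show that
\[
I_1(u\otimes xa^{1/2}):=\hat xJu,\qquad I_2(v\otimes yb^{1/2}):=\hat yJv
\]
define isometries of $\cU\otimes(\oplus_k\B{C_k})$ onto $\cU'$, and of $\cV\otimes(\oplus_l\B{E_l})$ onto $\cV'$. The off-diagonal block and \eqref{eq:Gamma} give
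\[
\langle\hat xJu|\hat yJv\rangle=\langle u|v\rangle\Tr\big[(xa^{1/2})^\dagger\,\cO(yb^{1/2})\big].
\]
This says that $I_1^\dagger I_2=O\otimes\cO$, which proves \eqref{eq:ov}.

Let $\Delta_1(Y)=\delta Ya$ and $\Delta_2(Y)=\omega Yb$. The Kraus operators listed at the start of this section give
\[
\cP(J\rho J^\dagger)=I_1(\rho\otimes\Delta_1)I_1^\dagger,\qquad\cQ(J\sigma J^\dagger)=I_2(\sigma\otimes\Delta_2)I_2^\dagger .
\]
Hence the left side of \eqref{eq:gain} is $F_s(\rho\|\sigma)$ times the squared Hilbert--Schmidt norm of the linear map
\[
\Delta_1^{(1-s)/2}\cO\Delta_2^{s/2}:\quad Y\longmapsto\theta^{-1}\sum_m\big(\delta^{(1-s)/2}\Xi_m\omega^{s/2}\big)\,Y\,\big(b^{(1-s)/2}\Xi_m^\dagger a^{s/2}\big).
\]
The left factors are orthonormal for the Hilbert--Schmidt inner product. So this squared norm is $\theta^{-2}\sum_m\norm{b^{(1-s)/2}\Xi_m^\dagger a^{s/2}}_2^2=\theta^{-1}$.
\end{proof}

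\begin{theorem}\label{thm:chain}
Let $\cP,\cQ$ be faithful idempotent channels. For all $s\in[0,1]$, all $R$ and all $\rho,\sigma\in\cD(R\otimes\Hil)$,
\begin{equation}\label{eq:chain}
F_s(\cP(\rho)\|\cQ(\sigma))\ge e^{-\kappa(s)}F_s(\rho\|\sigma),
\end{equation}
and $e^{-\kappa(s)}$ is the largest constant with this property. Consequently,
\[
D_\alpha^{\mathrm{am}}(\cP\|\cQ)=\frac{\kappa(1-\alpha)}{1-\alpha}\qquad(0\le\alpha<1).
\]
\end{theorem}

\begin{proof}
For full-rank states, take $X=\iden$ in \eqref{eq:Ys}. For $0<s<1$ the inequality extends to all states by continuity. The cases $s=0,1$ then follow by continuity in $s$.

For optimality with $s\in(0,1]$, apply Lemma~\ref{lem:prepare} to two pure states with overlap in $(0,c_0]$. By \eqref{eq:kappa-ab}, $\theta$ can be chosen arbitrarily close to $e^{\kappa(s)}$. For $s=0$, interchange the channels.
\end{proof}

\subsection{Converse for Adaptive Strategies}

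The chain rule controls the integrals $\int e^{sx}d\mu$ for the final states of a strategy. These states are not tensor powers, so Cram\'er's theorem cannot be used to estimate the right side of \eqref{eq:ns}. We therefore extend the chain rule to weights whose logarithmic slope varies slowly.

\begin{lemma}\label{lem:weight}
Fix $t\in\mathbb R$, $\eta\in(0,\frac12)$ and $\epsilon>0$. There is $\gamma>0$ such that
\[
\int e^{g(x)}\,d\mu_{\rho,\sigma}(x)\le e^{\varphi(t)+\epsilon}\int e^{g(x+t)}\,d\mu_{\cP(\rho),\cQ(\sigma)}(x)
\]
for all $R$, all full-rank $\rho,\sigma\in\cD(R\otimes\Hil)$, and all $g\in C^2(\mathbb R)$ with $\eta\le g'\le1-\eta$ and $-\gamma\le g''\le0$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_{\rho,\sigma}$ and $\mu'=\mu_{\cP(\rho),\cQ(\sigma)}$. Using the eigenbases of $\rho$ and $\sigma$, define the norm
\[
|X|_g^2:=\sum_{i,j}p_i\,e^{g(x_{ij})}\,|\bra{e_i}X\ket{f_j}|^2 .
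\]
If $g(x)$ is replaced by $ux$, this becomes $\norm X^2_{u,\rho,\sigma}$.

Fix $\ell>0$. For $v\in\mathbb R$, put $I=[v,v+\ell)$ and $s=g'(v)$. Let $\chi_I$ be the map that sets to zero all entries $\bra{e_i}X\ket{f_j}$ with $x_{ij}\notin I$. Then
\[
\int_{\mathbb R}|\chi_I(\iden)|_g^2\,\frac{dv}\ell=\int e^g\,d\mu .
\]
Using the analogous truncations for the \emph{output} pair $(\cP(\rho),\cQ(\sigma))$, split $\iden=X_-+X_0+X_+$ according to the intervals $(-\infty,v)$, $I$ and $[v+\ell,\infty)$. The squared $\norm\cdot_{u,\cP(\rho),\cQ(\sigma)}$-norm of each piece is the integral of $e^{ux}d\mu'$ over its interval. Since $\cY_s(\iden)=\iden$,
\begin{equation}\label{eq:split}
\chi_I(\iden)=\chi_I\cY_s(X_0)+\chi_I\cY_s(X_-)+\chi_I\cY_s(X_+).
\end{equation}

On $I$, the function $g(x)$ is bounded above by each of $g(v)+s(x-v)$, $g(v)+x-v$ and $g(v+\ell)$. Use these for the three terms in turn, and apply Lemma~\ref{lem:Y} with parameters $s$, $1$ and $0$:
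\begin{align}
|\chi_I\cY_s(X_0)|_g^2&\le e^{\kappa(s)}\int_Ie^{g(v)+s(x-v)}\,d\mu'(x),\label{eq:w0}\\
|\chi_I\cY_s(X_-)|_g^2&\le K\int_{x<v}e^{g(v)+x-v}\,d\mu'(x),\label{eq:w1}\\
|\chi_I\cY_s(X_+)|_g^2&\le K\int_{x\ge v+\ell}e^{g(v+\ell)}\,d\mu'(x).\label{eq:w2}
\end{align}
Let $N=\int e^{g(x+t)}d\mu'(x)$. For $x\in I$, Taylor's theorem gives
\[
g(v)+s(x-v)\le g(x+t)-st+\tfrac\gamma2(\ell+|t|)^2 .
\]
As $\kappa(s)-st\le\varphi(t)$, the integral of \eqref{eq:w0} against $dv/\ell$ is at most $e^{\varphi(t)+\gamma(\ell+|t|)^2/2}N$.

By the bounds on $g'$, the integrands in \eqref{eq:w1} and \eqref{eq:w2} are at most $e^{g(x)-\eta(v-x)}$ and $e^{g(x)-\eta(x-v-\ell)}$, respectively. Also $g(x)\le g(x+t)+|t|$. So each of these two terms has integral at most $Ke^{|t|}N/(\eta\ell)$ against $dv/\ell$. Minkowski's inequality applied to \eqref{eq:split} now gives
\[
\Big(\int e^g\,d\mu\Big)^{1/2}\le\Bigg(e^{\varphi(t)/2+\gamma(\ell+|t|)^2/4}+2\sqrt{\frac{Ke^{|t|}}{\eta\ell}}\Bigg)N^{1/2}.
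\]
Choose first $\ell$ large and then $\gamma$ small.
\end{proof}

\begin{theorem}\label{thm:converse}
For all faithful idempotent channels $\cP,\cQ$ and all $t\in\mathbb R$,
\[
\limsup_{n\to\infty}-\frac1n\log p^A(n,t)\le\varphi(t).
\]
\end{theorem}

\begin{proof}
Dilate the operations of a strategy, place all ancillas in the memory at the start, and discard nothing. The strategy then consists of an initial state on $R\otimes\Hil$, unitaries between the channel uses, and a final test. Its errors are continuous in the initial state, so we may assume that this state has full rank. By faithfulness, all later states have full rank too. Let $\mu_j$ be the measure associated with the two states after $j$ uses. The unitaries do not change it, and $\mu_0$ is the unit mass at $0$.

Fix $\eta$ and $\epsilon$, take $\gamma$ from Lemma~\ref{lem:weight}, and put
\[
g(x)=\frac x2-\Big(\frac12-\eta\Big)\sqrt{x^2+\gamma^{-2}} .
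\]
Every translate of $g$ satisfies the hypotheses of that lemma. Applying it to $g(\cdot+jt)$ for $j=0,\dots,n-1$ gives
\[
e^{g(0)}\le e^{n(\varphi(t)+\epsilon)}\int e^{g(x+nt)}\,d\mu_n(x).
\]
We have $e^{g(x)}\le e^{\eta x}\min\{1,e^x\}^{1-2\eta}$. Use H\"older's inequality with exponents $\frac1{1-2\eta},\frac1\eta,\frac1\eta$, the identities $\int d\mu_n=\int e^xd\mu_n=1$, and \eqref{eq:ns}. This yields
\[
\int e^{g(x+nt)}d\mu_n\le e^{\eta nt}\Big(\int\min\{1,e^{x+nt}\}\,d\mu_n\Big)^{1-2\eta}\le e^{\eta nt}\big(2(\alpha_n+e^{nt}\beta_n)\big)^{1-2\eta}.
\]
The number $g(0)$ depends neither on $n$ nor on the strategy. So the limit superior is at most $(\varphi(t)+\epsilon+\eta t)/(1-2\eta)$. Let $\epsilon,\eta\to0$.
\end{proof}

\subsection{Image Inclusion Alone}

Assume (N). By \cite[Appendix A]{SB}, the decompositions can be chosen so that
\[
\Hil=\bigoplus_{k,l}A_l\otimes B_{k,l}\otimes C_k,\qquad D_k=\bigoplus_lA_l\otimes B_{k,l},\qquad E_l=\bigoplus_kB_{k,l}\otimes C_k .
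\]
Let $W_{k|l}:B_{k,l}\otimes C_k\to E_l$ be the inclusions. Omitting zero-dimensional blocks, define the positive definite operators
\[
G_{k,l}(s):=\Tr_{C_k}\big[(\iden\otimes\delta_k^{1-s})\,W_{k|l}^\dagger\,\omega_l^s\,W_{k|l}\big]\in\B{B_{k,l}} .
\]

\begin{theorem}\label{thm:nested}
Let $\cP,\cQ$ be faithful idempotent channels with $\im(\cQ^*)\subseteq\im(\cP^*)$. For every $s\in(0,1]$,
\begin{equation}\label{eq:closed}
D^{\cb}_{1-s}(\cP\|\cQ)=D^{\mathrm{am}}_{1-s}(\cP\|\cQ)=\frac{\kappa(s)}s=\max_k\log\sum_l\Tr\big[G_{k,l}(s)^{-1/s}\big],
\end{equation}
and the supremum defining $D^{\cb}_{1-s}$ is attained. These divergences are additive under tensor products of such pairs. For every $t\in\mathbb R$,
\[
\lim_{n\to\infty}-\frac1n\log p^A(n,t)=\lim_{n\to\infty}-\frac1n\log p^P(n,t)=\varphi(t),
\]
and independent identical inputs suffice.
\end{theorem}

\begin{proof}
Write $G_{k,l}=G_{k,l}(s)$ and $T_k=\sum_l\Tr G_{k,l}^{-1/s}$. The operator $V_k^\dagger W_l$ is the identity on $A_l\otimes B_{k,l}\otimes C_k$ and vanishes on its complement. Hence $\cS_{k,l}$ consists of the operators
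\[
X_\phi=(\bra\phi\otimes\iden_{C_k})W_{k|l}^\dagger,\qquad\phi\in B_{k,l},
\]
and $\langle X_\phi,X_{\phi'}\rangle_s=\bra{\phi'}G_{k,l}\ket\phi$. We obtain an orthonormal basis by letting $\phi$ run over the columns of $G_{k,l}^{-1/2}$. For a block-diagonal state $a=\oplus_ka_k$, it follows that
\[
\cT_s^*(a^s)=\bigoplus_{k,l}G_{k,l}^{-1}\otimes a_k^s,\qquad\norm{\cT_s^*(a^s)}_{1/s}=\Big(\sum_kT_k\Tr a_k\Big)^s .
\]
By \eqref{eq:kappa-ab}, $e^{\kappa(s)}=\max_kT_k^s$.

Fix a maximizing $k$. Choose vectors $\ket{\psi_l}\in R\otimes A_l\otimes B_{k,l}$ whose marginals on $B_{k,l}$ are $\tau_l=G_{k,l}^{-1/s}/T_k$. Their sum $\ket\psi\in R\otimes D_k$ is a unit vector. The state $\nu=V_k(\ket\psi\bra\psi\otimes\delta_k)V_k^\dagger$ satisfies
\[
\cP(\nu)=\nu,\qquad\cQ(\nu)=\bigoplus_l\Tr_{B_{k,l}}\big[\ket{\psi_l}\bra{\psi_l}\big]\otimes\omega_l .
\]
A Schmidt decomposition of each $\psi_l$ gives
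\begin{align*}
F_s(\cP(\nu)\|\cQ(\nu))&=\sum_l\bra{\psi_l}\big(\Tr_{B_{k,l}}\ket{\psi_l}\bra{\psi_l}\big)^s\otimes G_{k,l}\ket{\psi_l}\\
&=\sum_l\Tr[\tau_l^{1+s}G_{k,l}]=T_k^{-s}=e^{-\kappa(s)}.
\end{align*}
Together with Theorem~\ref{thm:chain}, this proves \eqref{eq:closed}.

For a tensor product of two pairs, apply \eqref{eq:chain} to one factor at a time, treating the other as part of the reference. This gives subadditivity, and product inputs give equality.

Finally, the input $\nu^{\otimes n}$ and \eqref{eq:aud} give $p^A(n,t)\le p^P(n,t)\le e^{-n(\kappa(s)-st)}$. Optimize over $s\in(0,1]$, using the continuity of $\kappa$ at $0$, and compare with Theorem~\ref{thm:converse}.
\end{proof}

\begin{remark}
If \textup{(I)} also holds, then $\omega_l=\oplus_kp_{k,l}\tau_{k,l}\otimes\delta_k$ in the notation of \cite[Theorem 3.6]{SB}. Thus $G_{k,l}(s)=(p_{k,l}\tau_{k,l})^s$, and \eqref{eq:closed} reduces to their formula, independently of $s$. Without \textup{(I)}, we can let $s\downarrow0$ and use $G_{k,l}(0)=\iden$. This evaluates the Stein exponent of \cite[Corollary 3.12]{SB} in closed form:
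\[
D^{\cb}(\cP\|\cQ)=\max_k\Big\{\Tr[\delta_k\log\delta_k]+\log\sum_l\Tr\exp\Big(-\Tr_{C_k}\big[(\iden\otimes\delta_k)W_{k|l}^\dagger(\log\omega_l)W_{k|l}\big]\Big)\Big\}.
\]
\end{remark}

\subsection{Common Invariant State Alone}

Without (N), we use the inputs of Lemma~\ref{lem:prepare}. They require almost orthogonal memory states, whereas a strategy starts from identical ones. At the endpoints $s=0,1$, the required memory can be produced and maintained at no cost in the exponent. This holds for all pairs.

\begin{theorem}\label{thm:zero}
Let $\cP,\cQ$ be faithful idempotent channels. With infima over adaptive strategies,
\[
\lim_{n\to\infty}-\frac1n\log\inf\{\beta_n:\alpha_n=0\}=\kappa(1),\qquad
\lim_{n\to\infty}-\frac1n\log\inf\{\alpha_n:\beta_n=0\}=\kappa(0).
\]
\end{theorem}

\begin{proof}
By symmetry it suffices to prove the first equality. Put $\Lambda=e^{\kappa(1)}$. Taking $\rho=\sigma$ in \eqref{eq:chain} shows that $\Lambda\ge1$. If $\alpha_n=0$, then $\beta_n$ is at least the value of $F_1$ on the final states. By \eqref{eq:chain} and data processing, $\beta_n\ge\Lambda^{-n}$. For achievability we may assume $\Lambda>1$. Fix $\theta_0\in(1,\Lambda)$.

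\smallskip\noindent\emph{Step 1: an input that separates the supports.}
Let $\scC=\scM\cap\scN$, and let $\cE$ be the trace-preserving conditional expectation onto the commutant of $\scC$. It is a faithful idempotent channel whose Kraus operators span $\scC$, and $\im(\cQ^*)\subseteq\im(\cE^*)$. Let $\kappa_\cE$ be the function attached to the pair $(\cE,\cQ)$. Since $\scC\subseteq\scM$, the support of $\cE(\rho)$ lies in that of $\cP(\rho)$. Thus, for all $\rho,\sigma$,
\[
F_1(\cP(\rho)\|\cQ(\sigma))\ge F_1(\cE(\rho)\|\cQ(\sigma))\ge e^{-\kappa_\cE(1)}F_1(\rho\|\sigma).
\]
The optimality statement of Theorem~\ref{thm:chain} implies $\kappa_\cE(1)\ge\kappa(1)$. By Theorem~\ref{thm:nested}, there is therefore a state $\nu$ with $F_1(\cE(\nu)\|\cQ(\nu))\le1/\Lambda$.

Mix $\nu$ with the maximally mixed state, giving the latter a small weight $\epsilon$ and recording the choice in a classical flag. This increases $F_1$ by at most $\epsilon$. Purifying the result cannot increase $F_1$. We obtain a pure input $\psi$ whose marginal on $\Hil$ has full rank and which satisfies
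\begin{equation}\label{eq:fail}
\Tr[\Pi\,\cQ(\psi)]=F_1(\cE(\psi)\|\cQ(\psi))\le1/\theta_0 .
\end{equation}
Here $\Pi$ is the projection onto $\scC\ket\psi$.

The map $Z\mapsto Z\ket\psi$ is injective on $\B\Hil$. So the supports $\scM\ket\psi$ of $\cP(\psi)$ and $\scN\ket\psi$ of $\cQ(\psi)$ intersect exactly in $\scC\ket\psi$. Put
\[
\cU_0=\scM\ket\psi\ominus\scC\ket\psi,\qquad\cV_0=\scN\ket\psi\ominus\scC\ket\psi .
\]
Then $\ov(\cU_0,\cV_0)\le c$ for some $c\in(0,1)$.

\smallskip\noindent\emph{Step 2: inputs that nearly preserve the separation.}
Fix $\zeta\in(0,\frac12)$. By \eqref{eq:ends}, there is a full-rank block-diagonal state $a$ such that $\theta:=\Tr[a\cT_1(\iden)]$ satisfies
\[
\theta_0\le\theta\le\Lambda,\qquad c^{\zeta}\sqrt{\Lambda/\theta}<1 .
\]
Let $b=\cT_1^*(a)/\theta$. This is a block-diagonal state, and it has full rank. Indeed, if $e\in E_l$ is annihilated by all $\Xi_m$, then $V_k^\dagger W_l(A_l\otimes e)=0$ for all $k$, so $e=0$.

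We apply Lemma~\ref{lem:prepare} with $s=1$ and these $a,b$. The Schwarz inequality $\cT_1(y)^\dagger\cT_1(y)\le\Lambda\,\cT_1(y^\dagger y)$ gives
\[
\norm{\cO(yb^{1/2})}_2^2=\theta^{-2}\Tr[a\,\cT_1(y)^\dagger\cT_1(y)]\le\frac\Lambda\theta\Tr[b\,y^\dagger y].
\]
Hence $\norm\cO_{2\to2}\le\sqrt{\Lambda/\theta}$. Put $h=\lceil\zeta n\rceil$. For all large $n$,
\begin{equation}\label{eq:budget}
c^h(\Lambda/\theta)^{n/2}\le c_0 .
\end{equation}

\smallskip\noindent\emph{Step 3: the strategy.}
Repeatedly send in $\psi$ and measure $\{\Pi,\iden-\Pi\}$. Call the second outcome a success, and keep the post-measurement state of each success. If there are fewer than $h$ successes in all $n$ uses, answer $\cP$.

Otherwise, end this phase at the $h$-th success. The kept state is supported in $\cU=\cU_0^{\otimes h}$ under $\cP$ and in $\cV=\cV_0^{\otimes h}$ under $\cQ$, and $\ov(\cU,\cV)\le c^h$. For each remaining use, apply the isometry of Lemma~\ref{lem:prepare}, use the channel, and replace $(\cU,\cV)$ by $(\cU',\cV')$. By \eqref{eq:ov} and \eqref{eq:budget}, the lemma applies at every step. At the end, measure $\{\Pi_\cU,\iden-\Pi_\cU\}$ and answer $\cP$ on the first outcome.

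Under $\cP$ the state remains in $\cU$, so $\alpha_n=0$. Under $\cQ$ the state $\sigma$ remains in $\cV$. By \eqref{eq:gain} with $\rho=\Pi_\cU$, each use in the second phase multiplies $\Tr[\Pi_\cU\sigma]$ by $1/\theta\le1/\theta_0$. By \eqref{eq:fail}, each failure in the first phase also has probability at most $1/\theta_0$. So each possible set of success times contributes at most $\theta_0^{-(n-h)}$ to $\beta_n$, and
\[
\beta_n\le\theta_0^{-(n-h)}\sum_{i\le h}\binom ni .
\]
The exponent is therefore at least $(1-\zeta)\log\theta_0-H(\zeta)$, where $H$ is the binary entropy. Let $\zeta\to0$ and then $\theta_0\to\Lambda$.
\end{proof}

Under (I), the endpoints are all that is needed.

\begin{theorem}\label{thm:common}
Let $\cP,\cQ$ be faithful idempotent channels with a common full-rank invariant state or, more generally, with $\delta^{-1}\cS\omega=\cS$. For every $t\in\mathbb R$,
\[
\lim_{n\to\infty}-\frac1n\log p^A(n,t)=\varphi(t)=\max\{\kappa(0),\kappa(1)-t\}.
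\]
\end{theorem}

\begin{proof}
A common full-rank invariant state has the form $\tau=\oplus_k\tau_k\otimes\delta_k=\oplus_l\tau_l'\otimes\omega_l$. Evaluating $V_k^\dagger\tau W_l$ in both ways gives
\[
(\iden\otimes\delta_k^{-1})\,V_k^\dagger W_l\,(\iden\otimes\omega_l)=(\tau_k\otimes\iden)\,V_k^\dagger W_l\,\big((\tau_l')^{-1}\otimes\iden\big).
\]
Taking slices shows that $\delta^{-1}\cS\omega=\cS$. From now on we use only this condition.

The map $\Delta(X)=\delta^{-1}X\omega$ is positive definite for $\langle\cdot,\cdot\rangle_0$, preserves each $\cS_{k,l}$, and satisfies $\langle X,Y\rangle_s=\langle X,\Delta^sY\rangle_0$. Choose the basis $\{\Xi_m\}$ for $s=0$ to consist of eigenvectors of $\Delta$, with eigenvalues $\lambda_m$. Then $\cT_s(X)=\sum_m\lambda_m^{-s}\Xi_mX\Xi_m^\dagger$ for all $s$.

Let $a,b$ be states with eigenvalues $a_i,b_j$. Let $w_{mij}$ be the squared modulus of the $(i,j)$ entry of $\Xi_m$ in their eigenbases. For $0<s<1$, H\"older's inequality gives
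\begin{align*}
\Tr[a^s\cT_s(b^{1-s})]&=\sum_{m,i,j}w_{mij}\,(a_i/\lambda_m)^s\,b_j^{1-s}\\
&\le\big(\Tr[a\cT_1(\iden)]\big)^s\big(\Tr\cT_0(b)\big)^{1-s}\le e^{s\kappa(1)+(1-s)\kappa(0)}.
\end{align*}
So $\kappa$ lies below its chord, and the maximum defining $\varphi(t)$ is attained at an endpoint. The two strategies of Theorem~\ref{thm:zero} achieve $\kappa(0)$ and $\kappa(1)-t$. Theorem~\ref{thm:converse} gives the matching upper bound.
\end{proof}

\subsection{Chernoff and Hoeffding Exponents}

\begin{corollary}\label{cor:exponents}
Let $\cP,\cQ$ be faithful idempotent channels, and let $r>0$ with $r\ne\kappa(1)$. The adaptive Chernoff exponent is at most $\max_s\kappa(s)$, and the adaptive Hoeffding exponent at rate $r$ is at most
\[
\mathsf H(r):=\sup_{0\le s<1}\frac{\kappa(s)-sr}{1-s}.
\]
If \textup{(N)} or \textup{(I)} holds, both exponents exist and equal these bounds. Under \textup{(N)} the same is true for parallel strategies. Under \textup{(I)} the Chernoff exponent is $\max\{\kappa(0),\kappa(1)\}$, and $\mathsf H(r)=\kappa(0)$ for all $r>\kappa(1)$.
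\end{corollary}

\begin{proof}
The Chernoff statements are the case $t=0$ of Theorems~\ref{thm:converse}, \ref{thm:nested} and~\ref{thm:common}.

If $r<\kappa(1)$, then $\mathsf H(r)=\infty$, so for the upper bound we may take $r>\kappa(1)$. Suppose that $\alpha_n\le e^{-n\xi}$ and $\beta_n\le e^{-nr}$ for infinitely many $n$. Then $p^A(n,r-\xi)\le2e^{-n\xi}$ for those $n$, so $\xi\le\varphi(r-\xi)$. That is, $(1-s)\xi\le\kappa(s)-sr$ for some $s\in[0,1]$. The value $s=1$ is excluded, and hence $\xi\le\mathsf H(r)$.

Conversely, let $r>0$ be arbitrary and $\xi<\mathsf H(r)$. Then $\varphi(r-\xi)>\xi$. For all large $n$, Theorem~\ref{thm:nested} or~\ref{thm:common} gives a strategy with $\alpha_n+e^{n(r-\xi)}\beta_n\le e^{-n\xi}$, which is parallel under (N). It has $\alpha_n\le e^{-n\xi}$ and $\beta_n\le e^{-nr}$. The last assertion follows from $\kappa(s)\le(1-s)\kappa(0)+s\kappa(1)$.
\end{proof}

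\section{Applications}\label{sec:app}

\subsection{Pinching channels}

Let $\{P_k\}$ and $\{Q_l\}$ be projective measurements on $\Hil$ with nonzero elements. Their \emph{overlap graph} is the bipartite graph that joins $k$ to $l$ when $P_kQ_l\neq0$.

\begin{corollary}\label{cor:pinch}
The adaptive Chernoff exponent of $\cP(\rho)=\sum_kP_k\rho P_k$ against $\cQ(\rho)=\sum_lQ_l\rho Q_l$ is the logarithm of the maximal degree of the overlap graph.
\end{corollary}

\begin{proof}
Both channels fix the maximally mixed state. All $C_k$ and $E_l$ are one-dimensional, and the $\Xi_m$ can be taken to be the matrix units $\ket k\bra l$ of the edges. So $\cT_1(\iden)$ and $\cT_0^*(\iden)$ are the diagonal matrices of degrees on the two sides. Apply \eqref{eq:ends} and Corollary~\ref{cor:exponents}.
\end{proof}

In particular, complete dephasings in two bases of $\mathbb C^d$ with no vanishing overlaps have adaptive exponent $\log d$, however close the bases are. Parallel strategies behave differently.

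\begin{theorem}\label{thm:gap}
Let $X,Z$ be Pauli matrices, $0<\vartheta<1$, and $Z'=Z\cos\vartheta+X\sin\vartheta$. The qubit channels
\[
\cP(\rho)=\tfrac12(\rho+Z\rho Z),\qquad\cQ(\rho)=\tfrac12(\rho+Z'\rho Z')
\]
have adaptive Chernoff exponent $\log2$. Their parallel Chernoff exponent is at most $2\vartheta^{2/3}$.
\end{theorem}

\begin{proof}
The first claim is Corollary~\ref{cor:pinch}. Consider a parallel strategy with input $\psi$, which we may take to be pure, and test $M$. For $S\subseteq\{1,\dots,n\}$, let $u_S$ and $v_S$ be obtained from $\ket\psi$ by applying $Z$ and $Z'$, respectively, to the qubits in $S$. Then
\[
\alpha_n=2^{-n}\sum_S\bra{u_S}(\iden-M)\ket{u_S},\qquad\beta_n=2^{-n}\sum_S\bra{v_S}M\ket{v_S}.
\]
Unit vectors satisfy $|\langle u|v\rangle|\le\bra u(\iden-M)\ket u^{1/2}+\bra vM\ket v^{1/2}$. Hence
\[
\sum_S|\langle u_S|v_S\rangle|^2\le2^{n+1}(\alpha_n+\beta_n).
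\]
Consider the polynomial
\[
f(z)=\bra\psi\Big(\frac{1+z}2\,\iden+\frac{1-z}2\,ZZ'\Big)^{\otimes n}\ket\psi,
\]
which has $f(1)=1$. Expanding over $S$ and using the Cauchy--Schwarz inequality gives
\[
|f(z)|^2\le2(\alpha_n+\beta_n)(1+|z|^2)^n .
\]
Since $\norm{ZZ'-\iden}_\infty\le\vartheta$, we also have $|f(z)|\le(1+\vartheta|z|/2)^n$. Apply the three-circles theorem with radii $r<1<1/r$, using the first bound on the inner circle and the second on the outer one:
\[
1\le2(\alpha_n+\beta_n)(1+r^2)^n\Big(1+\frac\vartheta{2r}\Big)^{2n}\le2(\alpha_n+\beta_n)\,e^{n(r^2+\vartheta/r)}.
\]
Take $r=\vartheta^{1/3}$.
\end{proof}

Thus the absence of an adaptive advantage, proved in \cite{SB} under (N) and (I) together, survives the removal of (I) but not the removal of (N).

\subsection{GNS-symmetric channels}

Let $\Phi$ be a channel that is GNS-symmetric with respect to a full-rank state. Its peripheral projection $\cP_\Phi$ is a faithful idempotent channel fixing that state. For large $j$ one has, in the completely positive order,
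\begin{equation}\label{eq:cp}
(1-\epsilon_j)\,\cP_\Phi\le_{\mathrm{cp}}\Phi^{2j}\le_{\mathrm{cp}}(1+\epsilon_j)\,\cP_\Phi,
\end{equation}
where $\epsilon_j$ decays exponentially in $j$; see \cite[Section 4.1]{SB} and the references there. The following was shown in \cite{SB} under both hypotheses.

\begin{corollary}
Let $\Phi,\Psi$ each be GNS-symmetric with respect to some full-rank state, and suppose that $(\cP_\Phi,\cP_\Psi)$ satisfies \textup{(N)} or \textup{(I)}. Let $\kappa$ be the function attached to this pair. Suppose \eqref{eq:cp} holds for both channels with $\epsilon_j<1$. Then, for the pair $(\Phi^{2j},\Psi^{2j})$, every limit point of $-\frac1n\log p^A(n,0)$ lies between
\[
\max_s\kappa(s)-\log(1+\epsilon_j)\qquad\text{and}\qquad\max_s\kappa(s)-\log(1-\epsilon_j).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:cp}, replacing $(\cP_\Phi,\cP_\Psi)$ by $(\Phi^{2j},\Psi^{2j})$ multiplies each error probability of any strategy by a factor between $(1-\epsilon_j)^n$ and $(1+\epsilon_j)^n$. Apply Corollary~\ref{cor:exponents}.
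\end{proof}

\appendix
\section{An auxiliary lemma}

The following is a noncommutative version of the converse to the Schur test.

\begin{lemma}\label{lem:schur}
Let $0<s<1$ and $c>e^{\kappa(s)}$. There are full-rank block-diagonal states $a\in\cD(C)$ and $b\in\cD(E)$ with
\[
\cT_s(b^{1-s})\le c\,a^{1-s},\qquad\cT_s^*(a^s)\le c\,b^s .
\]
\end{lemma}

\begin{proof}
For $\epsilon>0$, let $\cT(X)=\cT_s(X)+\epsilon\Tr[X]\,\iden_C$. Let $(a,b)$ maximize $\Tr[a^s\cT(b^{1-s})]$ over all pairs of states, with maximum $c_\epsilon$. By \eqref{eq:kappa-ab}, $c_\epsilon\le c$ for small $\epsilon$.

For positive definite $Y$ and a state $a$, H\"older's inequality gives $\Tr[a^sY]\le\norm Y_{1/(1-s)}$, with equality exactly when $Y=\norm Y_{1/(1-s)}\,a^{1-s}$. Optimality in $a$ therefore implies $\cT(b^{1-s})=c_\epsilon a^{1-s}$. In the same way, optimality in $b$ implies $\cT^*(a^s)=c_\epsilon b^s$. Both left-hand sides are positive definite and block diagonal, and hence so are $a$ and $b$. Dropping the terms containing $\epsilon$ gives the claim.
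\end{proof}

\end{document}
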